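# SynSpar: Optimal Sparsification without Consensus for Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust federated learning needs the compressed updates of similar clients to stay similar. Top-$k$ sparsification fails this requirement, and the known remedy, used in FedREP, is to make all clients agree on one set of coordinates. We ask whether agreement is necessary, and what it costs to do without it. We propose *synchronizing sparsification* (SynSpar), which uses a common random seed and no communication between clients. On every input its expected squared error is at most that of top-$k$. Moreover, the compression errors of any two inputs are, in mean square, no farther apart than the inputs. In dimension $d$, we prove that the least expected number of transmitted coordinates that allows these two properties is
$$\frac k2\ln\frac{ed}{k}+\frac k4\ln\ln\frac{ed}{k},$$
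up to an additive error of at most $k$, and that SynSpar attains it. Deterministic operators, and operators that only keep or discard entries, need all $d$ coordinates. We also determine the optimal cost, within $2k$, when the errors must contract or may slightly expand. Finally, we prove convergence under Byzantine attacks for SynSpar with error compensation.

## 1 Introduction

In federated learning (FL), $m$ clients train a model by sending updates to a server. Bandwidth is limited, so the updates are sparsified. Some clients may be Byzantine, so the updates are combined by a robust aggregator. These two steps interfere with each other.

**Byzantine robustness.** The error of a robust aggregator is governed by the dissimilarity among the good clients' messages (Karimireddy et al., 2021; Allouah et al., 2023). A compressor that pulls similar updates apart therefore helps the attacker. Some methods avoid this by maintaining a reconstructed vector for each client on the server (Rammal et al., 2024; Liu et al., 2024; Dong, 2026). This is unavailable when the server sees only sums over changing groups of clients, as in FedREP (Yang et al., 2023).

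**Communication efficiency.** Top-$k$ sparsification with error compensation (Stich et al., 2018) adapts to each input, but it is discontinuous. Random-$k$ with a common seed is linear, which helps the analysis (Bai et al., 2026), but it ignores where the input is large. Continuous relaxations of top-$k$ exist (Sander et al., 2023). Liu and Barber (2018) found an obstruction for continuous deterministic thresholding under a different criterion.

**Consensus.** Yang et al. (2023) argued that good clients should share the support of their messages. Their consensus sparsification (ConSpar) spends an additional round to form the union of the clients' top coordinates. Other methods obtain a common support from a leader (Chen et al., 2020) or from robustly aggregated scores (Dong, 2026).

**Table 1.** Comparison of sparsification methods. The last entry is an expectation, as $d/k\to\infty$.

| Method | Top-$k$ accuracy for every client | Non-expansive error | No agreement round | Worst-case coordinates |
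|---|---|---|---|---|
| Top-$k$ | ✓ | – | ✓ | $k$ |
| Random-$k$, common seed | – | ✓ | ✓ | $k$ |
| ConSpar, no obfuscation | ✓ | ✓ | – | $\min\{d,mk\}$ |
| SynSpar (this work) | ✓ | ✓ | ✓ | $(\frac12+o(1))\,k\ln\frac dk$ |

We know of no earlier sparsifier with all three properties in Table 1, and of no earlier lower bound for one. Our contributions are the following:

- We show that consensus cannot be removed for deterministic operators or for operators that only keep or discard entries.
- We construct SynSpar, which removes consensus at a cost independent of $m$.
- We prove a lower bound for all operators that matches SynSpar in the first two terms, constants included.
- We prove that SynSpar keeps error-compensated clients close for all time, and derive a convergence guarantee.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of non-zero entries, and $\|x\|_{(k)}$ for the sum of the $k$ largest absolute entries. $\mathrm{Top}_k(x)$ keeps those $k$ entries. Throughout, $1\le k\le d$.

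**Sparsifier.** A sparsifier is a map $\mathcal C:\mathbb R^d\to\mathbb R^d$ that depends on a random seed and is jointly measurable in the input and the seed. Its *residual* is $\mathcal R(x)=x-\mathcal C(x)$, and its *cost* is $\sup_x\mathbb E\|\mathcal C(x)\|_0$. All clients use the same seed, which is independent of their inputs.

**Error compensation.** A client stores its residual and adds it to the next update. Any expansion of the difference between two clients' residuals can thus compound over time. This motivates the following definition.

**Definition 1 ($(k,\lambda)$-synchronizing sparsifier).** *Let $\lambda\ge0$. A sparsifier is $(k,\lambda)$-synchronizing if*

*(a) $\mathcal C(x)=x$ almost surely whenever $\|x\|_0\le k$, and*

*(b) $\mathbb E\|\mathcal R(x)-\mathcal R(y)\|^2\le\lambda\|x-y\|^2$ for all $x,y\in\mathbb R^d$.*

Taking $y=\mathrm{Top}_k(x)$ gives
$$\mathbb E\|x-\mathcal C(x)\|^2\le\lambda\,\|x-\mathrm{Top}_k(x)\|^2. \tag{1}$$
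So for $\lambda\le1$ such an operator is at least as accurate as top-$k$ on every input. Conversely, that accuracy implies (a).

ConSpar without obfuscation, with $k$ proposals per client, has both properties with $\lambda=1$ among the participating clients. It obtains them by interaction: everyone applies one coordinate projection, which covers each client's top $k$ entries. Any such projection needs $\min\{d,mk\}$ coordinates in the worst case.

## 3 Methodology

We first explain why familiar operators cannot satisfy Definition 1 cheaply. We then construct SynSpar and show that it is optimal. All proofs are in Appendix B.

### 3.1 Motivation

Run top-1 with error compensation on two clients whose updates are constantly $(1,1+\epsilon)$ and $(1+\epsilon,1)$, with $0<\epsilon<1$. Both clients alternate between the two coordinates, in opposite phases. From the second round on, their messages are at squared distance at least $8$, however small $\epsilon$ is. The next theorem rules out the obvious repairs.

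**Theorem 1.** *Let $\mathcal C$ be $(k,\lambda)$-synchronizing.*

*(i) If $\mathcal C(x)_j\in\{0,x_j\}$ always holds, then the cost is $d$, whatever the value of $\lambda$.*

*(ii) If $\mathcal C$ is deterministic, then the cost is $d$ when $\lambda\le1$, and at least $\min\{d,k/\epsilon\}$ when $\lambda=1+\epsilon>1$.*

Part (i) confirms the conclusion of Yang et al. (2023) for the operators they considered. Part (ii) also covers independent seeds, since (b) with $x=y$ then forces zero variance. A cheap operator with $\lambda\le1$ must therefore use common randomness and modify the values it sends.

### 3.2 Synchronizing Sparsification

Let $S_t(s)=\mathrm{sign}(s)(|s|-t)_+$ denote soft thresholding. The seed consists of independent thresholds $\theta_1,\dots,\theta_d$ with a law $\mu$ on $[0,1]$. For an input $x$ and a level $\tau\ge0$, put
$$h_j=S_\tau(x_j),\qquad z_j=x_j-h_j,\qquad b_j=S_{\tau\theta_j}(z_j). \tag{2}$$
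The client takes $\tau=\tau(x)$ to be the smallest non-negative solution of
$$4\sum_{j=1}^d\mathbb E_\mu\big[\theta_j|b_j|\big]+2\big(\|h\|_1-\|h\|_{(k)}\big)=k\tau, \tag{3}$$
and outputs
$$\mathcal C(x)=h+2b. \tag{4}$$

A solution exists because the left side of (3) is continuous, non-negative and bounded in $\tau$. It does not depend on the seed. It can be found by bisection, since the left side divided by $\tau$ is non-increasing. Coordinate $j$ is sent only if $|x_j|>\tau\theta_j$.

The factor 2 in (4) makes the residual reflect at the random threshold. Equation (3) is chosen so that the effect of a change in $\tau$ cancels up to a non-negative square.

**Proposition 1.** *For every law $\mu$ on $[0,1]$, the operator (4) is $(k,1)$-synchronizing.*

It remains to choose $\mu$ so that (3) also limits the number of transmitted coordinates. For $r\ge1$, define
$$\Phi(r)=\tfrac12\ln(er)+\tfrac14\ln\ln(er),\qquad a=\sqrt{4\Phi(r)+2}.$$
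Let $\mu_r$ be the law of $\theta$ for which $a\theta$ has an atom of mass $p$ at $1$ and density $p\,e^{(s^2-1)/2}$ on $(1,a]$. Here $p$ is the normalizing constant. SynSpar is defined as follows.

- **For $\lambda=1$,** use (4) with $\mu=\mu_{d/k}$.
- **For $\lambda<1$,** do the same, but let the seed also mark each coordinate independently with probability $1-\lambda$. Marked coordinates are sent exactly.
- **For $\lambda=1+\epsilon$ with $0<\epsilon\le1$,** use the operator for $\lambda=1$ if $\epsilon\le k/d$. Otherwise solve (3) with $\mu=\mu_{1/\epsilon}$, but draw the thresholds from this law conditioned on avoiding its atom.

**Theorem 2.** *SynSpar is $(k,\lambda)$-synchronizing. Its cost is at most*
$$\begin{cases}(1-\lambda)d+\lambda k\,[\Phi(d/k)+1], & 0\le\lambda\le1,\\[2pt] k\,[\Phi(\min\{d/k,1/\epsilon\})+\tfrac32], & \lambda=1+\epsilon,\ 0<\epsilon\le1.\end{cases}$$

The expected budget can be turned into a hard one.

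**Proposition 2.** *Let $\lambda\le1$ and let $K$ be the bound in Theorem 2. There is a $(k,\lambda)$-synchronizing sparsifier that sends at most $K+O\big(\sqrt{K\ln(2d)}+\ln(2d)\big)$ coordinates for every input and every seed.*

Several ingredients have precedents. Shrinkage with slope above one is the firm thresholding of Gao and Bruce (1997). The passage between reflections and firmly non-expansive maps is classical (Bauschke and Combettes, 2017). Random thresholds with a data-dependent level appear in priority sampling (Duffield et al., 2007). An $e^{s^2/2}$ potential with an implicitly defined scale appears in NormalHedge (Chaudhuri et al., 2009). Kumabe and Yoshida (2023) use randomness to make graph algorithms Lipschitz.

### 3.3 Optimality

Our lower bound adapts the degrees-of-freedom argument based on Stein's identity (Stein, 1981; Tibshirani, 2015). A coordinate that is rarely non-zero and has a small derivative cannot correlate strongly with a random input. To capture the second-order term, we replace the standard normal density $\varphi(s)$ by the density $s^2\varphi(s)$.

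**Lemma 1.** *Let $\mathcal C$ be $(k,\lambda)$-synchronizing on $\mathbb R^n$, and let $X$ have independent entries with density $s^2\varphi(s)$. Then*
$$4\,\mathbb E\|\mathcal C(X)\|_0\ \ge\ (1-\lambda)n+\mathbb E\|X\|^2-\mathbb E\|\mathcal R(X)\|^2 .$$

**Theorem 3.** *Every $(k,\lambda)$-synchronizing sparsifier on $\mathbb R^d$ has cost at least*
$$\begin{cases}(1-\lambda)d+\lambda k\,[\Phi(d/k)-1], & 0\le\lambda\le1,\\[2pt] k\,[\Phi(\min\{d/k,1/\epsilon\})-2], & \lambda=1+\epsilon,\ 0<\epsilon\le1.\end{cases}$$

Theorems 2 and 3 are our main result. For all $d$ and $k$, the optimal cost at $\lambda=1$ is within $k$ of $k\Phi(d/k)$. If an expansion of $1+\epsilon$ is tolerated, about $\frac k2\ln\frac1\epsilon$ coordinates suffice in any dimension, whereas deterministic operators need $\min\{d,k/\epsilon\}$.

For scale, Yang et al. (2023) use $m=32$ and a budget of $0.05d$, so each client proposes $k=d/640$ coordinates and may have to send $32k$. At this ratio, the optimal cost for $\lambda=1$ lies between $3.2k$ and $5.3k$.

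## 4 Convergence

In training, we fix $\gamma\in(0,1]$, take SynSpar with $\lambda=1-\gamma$, and let clients send *half* of its output. The remainder stays in memory. Halving gives the non-expansion of messages that Yang et al. (2023, Proposition 1) proved for ConSpar.

**Proposition 3.** *Let $\mathcal C$ be $(k,1-\gamma)$-synchronizing, $\mathcal H=\frac12\mathcal C$ and $\mathcal Q(x)=x-\mathcal H(x)$. Then, for all $x,y$,*
$$\mathbb E\|\mathcal H(x)-\mathcal H(y)\|^2+\mathbb E\|\mathcal Q(x)-\mathcal Q(y)\|^2\le(1-\gamma/2)\|x-y\|^2 .$$

Given a stream of updates $v^t$, a client starts from $u^0=0$ and computes
$$\tilde g^t=\mathcal H(u^t+v^t),\qquad u^{t+1}=\mathcal Q(u^t+v^t). \tag{5}$$
The seed of round $t$ is independent of the past and of the updates in round $t$.

**Lemma 2.** *Run (5) on two square-integrable streams with the same seeds, and let $\Delta$ denote the difference between the runs. Then*
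$$\sum_{t<T}\mathbb E\|\Delta\tilde g^t\|^2\le\frac2\gamma\sum_{t<T}\mathbb E\|\Delta v^t\|^2,\qquad \sup_t\mathbb E\|\Delta u^t\|^2\le\frac{16}{\gamma^2}\sup_t\mathbb E\|\Delta v^t\|^2 .$$

Neither bound involves the size of the updates, so the behaviour in Section 3.1 cannot occur.

Let $\mathcal G$ be the set of good clients, $F_i$ the loss of client $i$, and $F=|\mathcal G|^{-1}\sum_{i\in\mathcal G}F_i$. A bar denotes an average over $\mathcal G$. We analyze momentum SGD with (5), as written out in Appendix A.

**Assumption 1 (Robust aggregation).** *For all messages $y_1,\dots,y_m$, we have $\|\mathrm{Agg}(y_1,\dots,y_m)-\bar y\|^2\le\kappa|\mathcal G|^{-1}\sum_{i\in\mathcal G}\|y_i-\bar y\|^2$.*

**Assumption 2 (Objective).** *$F$ is $L$-smooth and $F\ge F^*$.*

**Assumption 3 (Gradients).** *For $i\in\mathcal G$, the stochastic gradient is conditionally unbiased with variance at most $\sigma^2$. Also, $\|\nabla F_i\|\le D$ and $\|\nabla F_i-\nabla F\|\le B$ everywhere.*

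Assumption 1 is the robustness notion of Allouah et al. (2023). Put $G^2=D^2+\sigma^2$. Let $G_k\le G$ be such that each good client has a fixed set of $k$ coordinates outside which its stochastic gradient has second moment at most $G_k^2$. The algorithm need not know these sets, and $G_k=G$ is always valid.

**Theorem 4.** *Under Assumptions 1–3, take learning rate $0<\eta\le1/(4L)$ and momentum $\beta=1-4\eta L$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{3[F(w^0)-F^*]}{\eta T}+4\eta LG^2+3\eta^2L^2\Big(G+\frac{4G_k}{\gamma}\Big)^2+\frac{11\kappa}{\gamma}\big(B^2+4\eta L\sigma^2\big).$$

With $\eta=\Theta(T^{-1/2})$, the bound is $O(T^{-1/2})+11\kappa B^2/\gamma$. The constant term vanishes for identically distributed clients, even under attack. The corresponding term in Theorem 3 of Yang et al. (2023) does not. The benefit of top-$k$ accuracy appears in the third term, where $1/\gamma$ multiplies only the tail $G_k$.

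Theorem 4 is an application of the operator and is not a best known rate. Methods with per-client server state obtain a constant term that does not depend on the compressor (Liu et al., 2024; Dong, 2026).

## 5 Conclusion

Clients can have top-$k$ accuracy and stay synchronized without agreeing on coordinates. The price is a factor of $\frac12\ln\frac{ed}k+\frac14\ln\ln\frac{ed}k\pm1$ in the number of coordinates sent, and no operator can avoid it.

Our results are theoretical and concern the uplink. A common support still has advantages, since it keeps the downlink sparse and simplifies secure aggregation. We claim no privacy guarantee for SynSpar.

## Appendix A. Details of Training with SynSpar

Initialize $w^0$, and set $u_i^0=0$ and $m_i^{-1}=0$. For $t=0,\dots,T-1$:

1. Each good client samples a stochastic gradient $g_i^t$ at $w^t$ and sets $m_i^t=\beta m_i^{t-1}+(1-\beta)g_i^t$.
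2. It forms $x=u_i^t+\eta m_i^t$ and solves (3) with $\mu=\mu_{d/k}$.
3. It reads the thresholds and the marks, each present with probability $\gamma$, from the fresh common seed.
4. It sends $\tilde g_i^t$, whose $j$-th entry is $x_j/2$ if $j$ is marked and $h_j/2+b_j$ otherwise. It stores $u_i^{t+1}=x-\tilde g_i^t$.
5. The server sets $w^{t+1}=w^t-\mathrm{Agg}(\tilde g_1^t,\dots,\tilde g_m^t)$.

## Appendix B. Proof Details

### B.1 Proof of Theorem 1

(i) Take $x$ with no zero entry and fix $j$. Let $x^0$ keep only the $j$-th entry of $x$, and put $x^l=x^0+\frac lN(x-x^0)$ for $0\le l\le N$. Each $\mathcal R(x^l)_j$ lies in $\{0,x_j\}$, so (b) gives
$$\Pr[\mathcal R(x^l)_j\ne\mathcal R(x^{l-1})_j]\le\frac{\lambda\|x\|^2}{N^2x_j^2}.$$
By (a), $\mathcal R(x^0)=0$ almost surely. A union bound over $l$, followed by $N\to\infty$, shows that $\mathcal R(x)_j=0$ almost surely. Hence $\mathcal C(x)=x$ almost surely.

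(ii) Let $n\le d$ be the largest integer with $\rho^2:=\lambda(1-k/n)<1$. Then $n\ge k$. Moreover, $n=d$ if $\lambda\le1$, and $n\ge\min\{d,k/\epsilon\}$ if $\lambda=1+\epsilon$.

Restrict inputs and outputs to the first $n$ coordinates. The restricted residual is continuous, and (1) gives $\|\mathcal R(x)\|\le\rho\|x\|$. Thus $x\mapsto\mathbf 1+\mathcal R(x)$ maps the ball of radius $\sqrt n/(1-\rho)$ into itself. By Brouwer's theorem it has a fixed point. At that point $\mathcal C(x)=\mathbf 1$, which has $n$ non-zero entries. ∎

### B.2 Proof of Proposition 1

The sets $\{x:\tau(x)\le t\}$ are closed, so the operator is measurable. If $\|x\|_0\le k$, then $\tau=0$ solves (3). In that case $h=x$ and $b=0$, which proves (a).

For (b), let $q=S_t(s)$ and $q'=S_{t'}(s')$ with $t,t'\ge0$. We have $q(s-q)=t|q|$ and $|s-q|\le t$, and likewise for the primed quantities. Expanding the product gives
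$$(q-q')\big[(s-q)-(s'-q')\big]\ge(t-t')(|q|-|q'|). \tag{6}$$

Let $\Delta$ denote the difference between the values of a quantity at $x$ and at $y$, each computed with its own level $\tau$. Since $\mathcal R=z-2b$, applying (6) to each $b_j$ gives
$$\|\Delta\mathcal R\|^2=\|\Delta z\|^2-4\langle\Delta b,\Delta z-\Delta b\rangle\le\|\Delta z\|^2-4\Delta\tau\sum_j\theta_j\,\Delta|b_j| .$$
The quantities $\tau$, $h$ and $z$ are not random. Taking expectations and using (3) at both inputs, we get
$$\mathbb E\|\Delta\mathcal R\|^2\le\|\Delta z\|^2-k(\Delta\tau)^2+2\Delta\tau\,\Delta\|h\|_1-2\Delta\tau\,\Delta\|h\|_{(k)}. \tag{7}$$
Since $x=z+h$, applying (6) to each $h_j$ gives
$$\|\Delta x\|^2\ge\|\Delta z\|^2+\|\Delta h\|^2+2\Delta\tau\,\Delta\|h\|_1. \tag{8}$$
Finally, $\|\cdot\|_{(k)}$ is a norm, so $\big|\Delta\|h\|_{(k)}\big|\le\|\Delta h\|_{(k)}\le\sqrt k\,\|\Delta h\|$. Subtracting (7) from (8) yields
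$$\|\Delta x\|^2-\mathbb E\|\Delta\mathcal R\|^2\ge\|\Delta h\|^2+k(\Delta\tau)^2+2\Delta\tau\,\Delta\|h\|_{(k)}\ge\big(\|\Delta h\|-\sqrt k\,|\Delta\tau|\big)^2\ge0. \qquad ∎$$

### B.3 Proof of Theorem 2

*The law $\mu_r$.* Write $\Lambda=\ln(er)\ge1$, so that $a^2=2\Lambda+\ln\Lambda+2\le4\Lambda$. Let $\vartheta=a\theta$ and $\psi(s)=\mathbb E[\vartheta(s-\vartheta)_+]$. For $1\le s\le a$,
$$\mathbb E[\vartheta\,\mathbf 1\{\vartheta\le s\}]=p+p\int_1^s u\,e^{(u^2-1)/2}\,du=p\,e^{(s^2-1)/2}. \tag{9}$$
On $(1,a)$, the left side is $\psi'(s)$ and the right side is the density of $\vartheta$. Since $\psi=0$ on $[0,1]$, it follows that
$$\Pr[1<\vartheta\le s]=\psi(s),\qquad 0\le s\le a. \tag{10}$$
Taking $s=a$ in (9) and using $\vartheta\le a$, we get
$$p\le a\,e^{-(a^2-1)/2}=\frac{a}{\sqrt\Lambda}\cdot\frac{e^{-3/2}}{r}\le\frac1{2r}. \tag{11}$$

*Counting coordinates.* If $\tau=0$, then (3) forces $\|x\|_0\le k$. At most $k\le k[\Phi(r)+\frac12]$ coordinates are then sent by (4).

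If $\tau>0$, put $s_j=a|z_j|/\tau\in[0,a]$. Coordinate $j$ is sent only if $a\theta_j\le s_j$. Also $\mathbb E_{\mu_r}[\theta_j|b_j|]=\tau\psi(s_j)/a^2$, so (3) implies
$$\sum_j\psi(s_j)\le\frac{ka^2}4=k\big[\Phi(r)+\tfrac12\big]. \tag{12}$$

*Case $\lambda\le1$.* With $r=d/k$, (10)–(12) bound the cost of (4) by
$$dp+k\big[\Phi(r)+\tfrac12\big]\le k[\Phi(r)+1].$$
Marking multiplies each residual coordinate by an independent Bernoulli$(\lambda)$ variable that is the same for all inputs. This preserves (a) and multiplies the left side of (b) by $\lambda$. The cost becomes at most $(1-\lambda)d+\lambda k[\Phi(r)+1]$.

*Case $\lambda=1+\epsilon$.* If $\epsilon\le k/d$, the previous case applies. Otherwise $r=1/\epsilon$. Conditioning away the atom multiplies the expectation of a non-negative function of a single $\theta_j$ by at most
$$(1-p)^{-1}\le(1-\epsilon/2)^{-1}\le1+\epsilon .$$
The $j$-th residual coordinate depends on the seed only through $\theta_j$. Hence Proposition 1 gives (b), and (a) is unchanged. By (10) and (12), the cost is at most $(1+\epsilon)k[\Phi(r)+\frac12]$. Since $\Phi(r)+\frac12\le1+\ln r\le r=1/\epsilon$, this is at most $k[\Phi(r)+\frac32]$. ∎

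### B.4 Proof of Proposition 2

Put $\ell=\ln(32d^3)$ and $N=\lceil K+1+\sqrt{2(K+1)\ell}+\ell\rceil$. Note that $N\ge k$. If $N\ge d$, the identity map suffices. Otherwise $\lambda\ge1/d$, because $K\ge(1-\lambda)d$. Let $\mathcal C$ be SynSpar with parameter $\lambda'=\lambda-1/d$. Its cost is at most $K+1$.

Let $\nu(x)$ be the $(N+1)$-th largest absolute entry of $\mathcal C(x)$, and output $S_{\nu(x)}(\mathcal C(x))$. This vector has at most $N$ non-zero entries, and (a) still holds. The new residual is $\mathcal R+V$, where $V(x)$ is $\mathcal C(x)$ clipped to $[-\nu(x),\nu(x)]$.

Fix $x,y$. We have $|\Delta V_j|\le\max\{|\Delta\mathcal C_j|,|\Delta\nu|\}\le\|\Delta\mathcal C\|$. Moreover, $\Delta V=0$ outside the event $E$ that $\mathcal C(x)$ or $\mathcal C(y)$ has more than $N$ non-zero entries.

Let $E_j\supseteq E$ be the event that one of these two vectors has at least $N$ non-zero entries outside coordinate $j$. The coordinates of the seed are independent. So $E_j$ is independent of $\Delta\mathcal C_j$, and Bernstein's inequality gives $\Pr[E_j]\le2e^{-\ell}$. Since $\mathbb E\|\Delta\mathcal C\|^2\le4\|\Delta x\|^2$,
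$$\mathbb E\|\Delta V\|^2\le d\sum_j\mathbb E[(\Delta\mathcal C_j)^2]\Pr[E_j]\le8de^{-\ell}\|\Delta x\|^2=\frac{\|\Delta x\|^2}{4d^2}.$$
Minkowski's inequality and $\sqrt{\lambda'}+\frac1{2d}\le\sqrt\lambda$ give (b). ∎

### B.5 Proof of Lemma 1

Fix $j$ and all input coordinates other than the $j$-th. Let $c(s)$ be the $j$-th output coordinate when the $j$-th input is $s$. Until the last step, expectations are over the seed.

*Regularity.* By (b) and $\mathcal R(0)=0$, the map $s\mapsto s-c(s)$ is a $\sqrt\lambda$-Lipschitz curve in the Hilbert space $L^2$ of the seed. Such a curve is differentiable almost everywhere and is the integral of its derivative. Thus $\mathbb E(1-c'(s))^2\le\lambda$, that is,
$$\mathbb E[2c'-c'^2]\ge1-\lambda\quad\text{for almost every }s. \tag{13}$$
Choose a jointly measurable version of $c'$ and replace $c(s)$ by $c(0)+\int_0^sc'$. For each $s$, this changes $c(s)$ only on a null set. Almost every path is now locally absolutely continuous, so $c'=0$ almost everywhere on $\{c=0\}$.

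*A pointwise inequality.* Put $U=sc'+c$. Since $4sU-U^2\le4s^2$, and $U=0$ almost everywhere on $\{c=0\}$, we have
$$\mathbb E[4sU-U^2]\le4s^2\Pr[c(s)\ne0]\quad\text{for almost every }s. \tag{14}$$

*Integration by parts.* Let $f(s)=\mathbb E\,c(s)$ and $q(s)=\mathbb E\,c(s)^2$. These functions are locally Lipschitz, with $f'=\mathbb Ec'$ and $q'=2\mathbb E[cc']$, and all four functions grow at most polynomially. Expanding the square gives
$$\mathbb E[4sU-U^2]=s^2\,\mathbb E[2c'-c'^2]+2(s^2f)'-(sq)'.$$
Since $\varphi'=-s\varphi$, we have $\int(s^2f)'\varphi=\int s^3f\varphi$ and $\int(sq)'\varphi=\int s^2q\varphi$. Integrating (14) against $\varphi$ and using (13), we obtain
$$4\int\Pr[c(s)\ne0]\,s^2\varphi(s)\,ds\ \ge\ 1-\lambda+\int\big(2sf(s)-q(s)\big)\,s^2\varphi(s)\,ds .$$
Here $2sf-q=s^2-\mathbb E(s-c)^2$. Averaging over the other coordinates and summing over $j$ proves the lemma. ∎

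### B.6 Proof of Theorem 3

For $k\le n\le d$, restricting inputs and outputs to the first $n$ coordinates preserves Definition 1 and does not increase the cost. Let $X$ be as in Lemma 1 and put $M_n=\mathbb E\|\mathrm{Top}_k(X)\|^2$. We have $\mathbb E\|X\|^2=3n$, and (1) gives $\mathbb E\|\mathcal R(X)\|^2\le\lambda(3n-M_n)$. Lemma 1 therefore yields
$$\text{cost}\ \ge\ (1-\lambda)n+\frac\lambda4M_n. \tag{15}$$
We claim that
$$M_n\ge4k[\Phi(r)-1]\qquad\text{whenever } r\ge1\text{ and }n\ge k\lfloor r\rfloor. \tag{16}$$

The variable $Y=X_1^2$ is chi-squared with three degrees of freedom. Its survival function $P(y)$ satisfies $P(y)\ge e^{-y/2}$, by comparison with two degrees of freedom. Integration by parts also gives $P(y)\ge\sqrt{2y/\pi}\,e^{-y/2}$. The variable $W=-\ln P(Y)$ is standard exponential. The first bound gives $Y\ge2W$, and the second then gives
$$Y\ge2W+\ln(2Y/\pi)\ge2W+\ln W .$$

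Let $N=\lfloor r\rfloor$ and $H=\sum_{i\le N}1/i$. The maximum $W^*$ of $N$ independent standard exponentials has the law of $\sum_{i\le N}E_i/i$, where the $E_i$ are independent standard exponentials. Hence $\mathbb EW^*=H$. Concavity of the logarithm, with weights $1/(iH)$, gives
$$\mathbb E\ln W^*\ge\ln H+\mathbb E\ln E_1\ge\ln H-0.58 .$$
With $\Lambda=\ln(er)$, we have $H\ge\max\{1,\Lambda-1\}\ge\Lambda/2$. So the maximum of $N$ copies of $Y$ has mean at least
$$2(\Lambda-1)+\ln(\Lambda/2)-0.58\ \ge\ 4[\Phi(r)-1].$$
Taking the largest entry in each of $k$ disjoint blocks of size $N$ proves (16).

For $\lambda\le1$, apply (15) and (16) with $n=d$ and $r=d/k$. For $\lambda=1+\epsilon$, take $r=\min\{d/k,1/\epsilon\}$ and $n=k\lfloor r\rfloor$. Then $\epsilon n\le k$, so the cost is at least $-k+M_n/4\ge k[\Phi(r)-2]$. ∎

### B.7 Proof of Proposition 3 and Lemma 2

We have $\mathcal H(x)=\frac12(x-\mathcal R(x))$ and $\mathcal Q(x)=\frac12(x+\mathcal R(x))$. By the parallelogram law,
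$$\|\Delta\mathcal H\|^2+\|\Delta\mathcal Q\|^2=\tfrac12\big(\|\Delta x\|^2+\|\Delta\mathcal R\|^2\big).$$
Together with (b), this proves Proposition 3.

Apply it conditionally on the inputs of round $t$. By convexity of the squared norm,
$$\mathbb E\|\Delta\tilde g^t\|^2+\mathbb E\|\Delta u^{t+1}\|^2\le(1-\tfrac\gamma2)\,\mathbb E\|\Delta u^t+\Delta v^t\|^2\le\mathbb E\|\Delta u^t\|^2+\tfrac2\gamma\,\mathbb E\|\Delta v^t\|^2 .$$
Summing over $t$ gives the first bound of Lemma 2. With $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$, the left inequality also gives
$$|\Delta u^{t+1}|_2\le(1-\tfrac\gamma4)\big(|\Delta u^t|_2+|\Delta v^t|_2\big).$$
The second bound follows by induction. ∎

### B.8 Proof of Theorem 4

Put $\alpha=1-\beta=4\eta L$, and let $A$ be the left side of the theorem. Let $e^t$ be the aggregate in round $t$ minus the mean of the good messages.

*Momentum.* We have $m_i^t=\sum_{s\le t}\alpha\beta^{t-s}g_i^s$. The weights sum to at most $1$, and their squares sum to at most $\alpha$. Split each $g_i^s$ into $\nabla F_i(w^s)$ and a martingale difference. Jensen's inequality for the first part and orthogonality for the second give
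$$\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\mathbb E\|m_i^t-\bar m^t\|^2\le2B^2+2\alpha\sigma^2,\qquad\frac1T\sum_{t<T}\mathbb E\|\bar m^{t-1}\|^2\le2A+2\alpha\sigma^2. \tag{17}$$

*Aggregation error.* The variance of a finite family is half its mean squared pairwise distance. Assumption 1, Lemma 2 applied to each pair of good clients, and (17) therefore give
$$\frac1T\sum_{t<T}\mathbb E\|e^t\|^2\le\frac{4\kappa\eta^2}\gamma(B^2+\alpha\sigma^2). \tag{18}$$

*Memory.* Compare client $i$ with an auxiliary run of (5), whose stream is $\eta m_i^t$ restricted to the $k$ coordinates in the definition of $G_k$. By (a) and induction, the auxiliary memory stays on these coordinates and obeys $u^{t+1}=\frac12(u^t+v^t)$. Its $|\cdot|_2$ norm is thus at most $\eta G$. The two streams differ by at most $\eta G_k$ in this norm, so Lemma 2 gives
$$|u_i^t|_2\le\eta\Gamma,\qquad\Gamma:=G+4G_k/\gamma. \tag{19}$$

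*Descent.* Following the usual virtual-iterate argument (Stich et al., 2018), put
$$\hat w^t=w^t-\bar u^t-\frac{\eta\beta}\alpha\bar m^{t-1}.$$
Then $\hat w^0=w^0$ and $\hat w^{t+1}=\hat w^t-\eta\bar g^t-e^t$. Smoothness and unbiasedness give
$$\mathbb EF(\hat w^{t+1})\le\mathbb EF(\hat w^t)-\mathbb E\langle\nabla F(\hat w^t),\eta\nabla F(w^t)+e^t\rangle+L\eta^2G^2+L\,\mathbb E\|e^t\|^2 .$$
For any vectors $y,y',e$,
$$-\langle y,\eta y'+e\rangle\le-\tfrac\eta2\|y'\|^2+\tfrac\eta2\|y-y'\|^2+\tfrac1{2\eta}\|e\|^2 .$$
Using this and $L\le\frac1{2\eta}$, and summing over $t$, we obtain
$$A\le\frac{2[F(w^0)-F^*]}{\eta T}+2\eta LG^2+\frac1T\sum_{t<T}\Big(L^2\,\mathbb E\|w^t-\hat w^t\|^2+\frac2{\eta^2}\mathbb E\|e^t\|^2\Big).$$
By (19), $L^2\,\mathbb E\|w^t-\hat w^t\|^2\le2\eta^2L^2\Gamma^2+\frac18\mathbb E\|\bar m^{t-1}\|^2$. Substituting (17) and (18), and using $\sigma\le G$, gives
$$\frac34A\le\frac{2[F(w^0)-F^*]}{\eta T}+3\eta LG^2+2\eta^2L^2\Gamma^2+\frac{8\kappa}\gamma(B^2+4\eta L\sigma^2).$$
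Multiplying by $4/3$ completes the proof. ∎
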